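\documentclass{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Sc}{\operatorname{Sc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mesh}{\mathcal{T}_h}
\newcommand{\Poly}{\mathbb{P}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\GD}{\Gamma_D}
\newcommand{\GN}{\Gamma_N}
\newcommand{\GT}{\Gamma_{\tilde N}}
\newcommand{\GO}{\Gamma_O}
\newcommand{\Ot}{\widetilde O}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\sub}{e^{O(\sqrt{\log N})}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title[Almost linear time preconditioning without Korn's constant]
{Almost linear time preconditioning of the MCS velocity block and of linear
elasticity on quasi-uniform meshes, independent of Korn's constant}
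\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the velocity block of the mass conserving mixed stress (MCS)
discretization of the Stokes equations with symmetric stress. The degree
$k\ge2$ is fixed, and the mesh is quasi-uniform and shape regular with $N$
triangles or tetrahedra. A randomized algorithm constructs a spectrally
equivalent preconditioner that is set up and applied in
$N\exp(O(\sqrt{\log N}))$ exact arithmetic operations. The bound is independent
of the shape and topology of the domain and of the placement of no-slip and
outflow boundaries, and hence of Korn's constant. Viscosity jumps between
elements cost only a power of the logarithm of the contrast. The same bound
holds for piecewise linear, compressible elasticity with bounded coefficient
ratios. For constant viscosity, the whole Stokes system is solved in
$N^{4/3+o(1)}$ operations on every such three-dimensional mesh, and in
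$N^{1+o(1)}$ operations for a fluid with an arbitrary traction-free surface
inside a fixed container.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\rr^d$, $d\in\{2,3\}$, be a connected Lipschitz polytope whose
boundary is divided into parts $\GD$, $\GN$ and $\GT$, where $\GD$ has positive
measure. With $\eps(u)=\frac12(\nabla u+\nabla u^T)$, we consider the Stokes
problem
\begin{equation}\label{eq:stokes}
\begin{aligned}
-\dv(\nu\eps(u))+\nabla p=f,\qquad \dv u&=0&&\text{in }\Omega,\\
u&=0&&\text{on }\GD,\\
(\nu\eps(u)-pI)n&=0&&\text{on }\GN,\\
n^T(\nu\eps(u)-pI)n=0,\qquad u_t&=0&&\text{on }\GT.
\end{aligned}
\end{equation}
The mass conserving mixed stress (MCS) method \cite{GLS} approximates
\eqref{eq:stokes} by exactly divergence-free velocities. Kogler, Lederer and
Sch\"oberl \cite{KLS} condense it to a saddle point system with a positive
definite velocity block $A$. They precondition $A$ by a smoother and a solver
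for the matrix $\bar A$ of $\|\eps(u)\|^2$ on continuous piecewise linear
fields. Their interpolation estimates are designed so that the constant in
Korn's inequality $\|\nabla u\|^2\le C_K\|\eps(u)\|^2$, which degenerates with
the geometry, does not enter this reduction. A fast solver for $\bar A$ is a
hypothesis of their work.

For scalar problems the corresponding hypothesis is a theorem. The stiffness
matrix is equivalent to a graph Laplacian \cite{BHV}, and graph Laplacians can
be solved in nearly linear time \cite{ST}. For $\bar A$, comparison with the
scalar Laplacian costs a factor $\sqrt{C_K}$. This is harmless if
$\GD=\partial\Omega$. For filaments, films, foams and other bodies with a large
traction-free surface, however, $C_K$ can be of order $N^2$ on a mesh with $N$
elements.

Algebraic Multigrid methods based on rigid body modes \cite{VMB,KS} are
effective in practice, but we know of no almost linear bound for them that
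covers all geometries. Nested dissection \cite{LRT,MT} needs $O(N^{3/2})$
operations in two dimensions and $O(N^2)$ in three, and fast matrix
multiplication lowers these exponents to about $1.19$ and $1.59$. For trusses
built on well shaped quasi-uniform meshes, whose matrices are equivalent to
$\bar A$, Daitch and Spielman \cite{DS} obtained $N^{5/4+o(1)}$ in two
dimensions. Kyng, Peng, Schwieterman and Zhang \cite{KPSZ} obtained
$O(M^{1/3}N^{5/3})$ in three dimensions for a union of $M$ convex pieces of
bounded aspect ratio. To our knowledge, all earlier bounds that are independent
of the geometry have an exponent greater than one. Some condition on the mesh
is to be expected, since general truss systems are as hard as general linear
systems \cite{KZ}.

The main result of this work, Theorem~\ref{thm:A}, removes the hypothesis of
\cite{KLS}. For fixed degree and every quasi-uniform, shape regular mesh, it
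provides a spectrally equivalent preconditioner for $A$ at the cost
$N\exp(O(\sqrt{\log N}))$. The construction is randomized, and costs are counted
in exact arithmetic. No constant depends on the domain or on the partition of
its boundary. The viscosity may jump arbitrarily between elements, at the price
of a power of the logarithm of the contrast. Corollary~\ref{cor:conf} gives the
same bound for $\bar A$, and so for compressible linear elasticity with bounded
coefficient ratios.

The proof reduces $A$ to an energy $G_1$ that penalizes the jumps of piecewise
rigid motions. We compare it with the energies $G_\lambda$ in which relative
rotations are made $\lambda^2$ times stiffer. Passing from $G_\lambda$ to
$G_{m\lambda}$ costs $O(m)$ Chebyshev steps. In return, $G_\lambda$ behaves like
a scalar Laplacian over distances up to $\lambda$, and this lets us reduce it to
a sparse problem with about $N/\lambda$ unknowns. The number of steps grows at
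the rate at which the problems shrink, up to a constant factor per level. The
recursion is of the type introduced in \cite{AV}, and its building blocks are
the algorithms of \cite{KLPSS} for block diagonally dominant matrices.

We then turn to the whole system with constant viscosity. The pressure Schur
complement also degenerates with the geometry. Robust pressure norms for
slender domains are given in \cite{SKKM}, and a geometry-independent lower bound
by a distance-weighted norm in \cite{XXG}. We prove a trace estimate that holds
for any distribution of the three boundary conditions with nonempty no-slip and
outflow parts. Theorem~\ref{thm:stokes} then gives the cost $N^{4/3+o(1)}$ in
three dimensions. It gives $N^{1+o(1)}$ if $\Omega$ lies in a fixed container
whose wall contains $\GD\cup\GT$, however complicated $\GN$ is.

\subsection*{Outline}
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:fem} introduces
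the discrete energies. Section~\ref{sec:framework} collects the algebraic tools.
The multilevel construction is in Section~\ref{sec:frames}. It is applied to the
velocity block in Section~\ref{sec:A} and to the saddle point system in
Section~\ref{sec:saddle}. Two weighted estimates are proved in the Appendix.

\section{Notation}\label{sec:notation}

Let $\mesh$ be a quasi-uniform, shape regular simplicial triangulation of
$\Omega$ with $N\ge2$ elements that resolves the boundary parts. We rescale so
that the largest element diameter is $h=1/2$, and omit powers of $h$. The
viscosity has a constant value $\nu_T$ on each element $T$, normalized so that
$\varkappa^{-1}\le\nu_T\le1$. We write $\GO:=\GN\cup\GT$ for the outflow
boundary. Since $\Omega$ is a Lipschitz domain, any two elements are joined by a
chain of elements with common facets, and the same holds among the elements that
share a given vertex.

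We denote by $\|\cdot\|_D$ the $L^2(D)$ norm, without subscript if $D=\Omega$,
and by $\Pi^j$ the $L^2$ projection onto $\Poly^j$ on elements or facets. Normal
and tangential components carry the subscripts $n$ and $t$. The jump
$\jump{\cdot}$ is the trace on boundary facets. The space of rigid motions
$r(x)=a+\omega x$, with $\omega^T=-\omega$, is denoted by $R$. For $z\in\rr^d$
and $\lambda\ge1$ it carries the Euclidean norm
\[
|r|_{z,\lambda}^2:=|r(z)|^2+\lambda^2|\nabla r|^2,
\]
which satisfies
\begin{equation}\label{eq:shift}
|r|_{z',\lambda}\le\big(1+|z-z'|/\lambda\big)\,|r|_{z,\lambda}.
\end{equation}

Symmetric matrices are identified with their quadratic forms. For a positive
definite block matrix $M$ and a set $C$ of block indices, the Schur complement
onto $C$ is
\[
\Sc(M,C)(g):=\min\{M(r): r|_C=g\}.
\]
It is monotone in $M$, its spectrum lies between the extreme eigenvalues of $M$,
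and $\Sc(\Sc(M,C),C')=\Sc(M,C')$ for $C'\subset C$.

Constants in $\lesssim$, $\sim$ and $O(\cdot)$ depend only on $d$, the degree
$k$, and the shape regularity and quasi-uniformity of the mesh. \emph{They do
not depend on $\Omega$, the boundary partition, $N$ or $\nu$.} The symbol $\Ot$
also hides fixed powers of $\log K$, where $K\ge N$ is a parameter that will be
of order $\varkappa N^4$. Cost means the number of exact arithmetic operations.
``With high probability'' means with failure probability $O(N^{-c})$ for any
fixed $c$, on which the constants may then depend.

\section{Finite Elements and norm equivalences}\label{sec:fem}

\subsection{The condensed MCS method}
For $k\ge2$ the spaces of \cite{KLS} are
\begin{align*}
V_h&:=\{u\in\mathrm{BDM}^k(\mesh): u_n=0\text{ on }\GD\},\\
\hat V_h&:=\{\hat u: \hat u|_F\in\Poly^{k-1}(F,\rr^d)\text{ and }\hat u_n=0
 \text{ on each facet }F,\ \hat u=0\text{ on }\GD\cup\GT\},\\
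Q_h&:=\Poly^{k-1}(\mesh),\\
\bar V_h&:=\{u\in\Poly^1(\mesh,\rr^d)\cap H^1(\Omega,\rr^d): u=0\text{ on }\GD\}.
\end{align*}
Let $\Sigma_T$ consist of the trace-free matrix fields $\tau$ of degree $k$ on
$T$ that are orthogonal to all skew-symmetric fields of degree $k-1$ and whose
traces $(\tau n)_t$ have degree $k-1$ on each facet. Eliminating stress and
vorticity leaves the system
\begin{equation}\label{eq:saddle}
\begin{pmatrix}A&B^T\\B&0\end{pmatrix}\begin{pmatrix}v\\p\end{pmatrix}
=\begin{pmatrix}f\\0\end{pmatrix},\qquad v=(u,\hat u)\in V_h\times\hat V_h,\quad p\in Q_h.
\end{equation}
Here $B$ represents $-(\dv u,p)$, and $A=\sum_T\nu_TA_T$ with
\[
A_T(v):=\sup_{\tau\in\Sigma_T}
\frac{\big((\tau,\nabla u)_T-((\tau n)_t,u_t-\hat u)_{\partial T}\big)^2}{\|\tau\|_T^2}
+\frac1d\|\dv u\|_T^2 .
\]
The norm equivalence \cite[Lemma~5]{KLS}, on a single element, reads
\begin{equation}\label{eq:kls}
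A_T(v)\sim\|\eps(u)\|_T^2+\|\Pi^{k-1}(u_t-\hat u)\|_{\partial T}^2 .
\end{equation}

As degrees of freedom we take the interior BDM moments $\iota_T(u)$, see
\cite{BBF}, and the coefficients of the facet functions $g_F:=u_nn+\hat u$, both
with respect to $L^2$-orthonormal bases. On a boundary facet let
$\Theta_F=I$, $I-nn^T$ or $0$ according to whether $F$ lies in $\GD$, $\GT$ or
$\GN$. The essential boundary conditions are then $\Theta_Fg_F=0$.

The right side of \eqref{eq:kls} does not change if we subtract $(r,r_t)$ with
$r\in R$, which is possible because $k\ge2$. Korn's inequality on the single
element $T$ therefore gives
\begin{equation}\label{eq:local}
A_T(v)\sim\min_{r\in R}\Big(|\iota_T(u-r)|^2+\sum_{F\subset\partial T}\|g_F-r\|_F^2\Big).
\end{equation}

\subsection{Piecewise rigid motions}
For $r=(r_T)\in R^{\mesh}$ we define
\begin{equation}\label{eq:G}
G(r):=\sum_{F=T\cap T'}\min(\nu_T,\nu_{T'})\|r_T-r_{T'}\|_F^2
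+\sum_{F\subset\partial T\cap\partial\Omega}\nu_T\|\Theta_Fr_T\|_F^2 ,
\end{equation}
where the sums run over interior and boundary facets. Energies of this kind
underlie the Algebraic Multigrid method of \cite{KS}. A rigid motion is
determined by its values on a facet, so shape regularity gives
\begin{equation}\label{eq:facet}
\|r\|_F\sim|r|_{z,1}\qquad\text{for }r\in R\text{ and }\dist(z,F)\le1 .
\end{equation}

\begin{lemma}\label{lem:crude}
With $x_T$ the barycenter of $T$, there holds
$\sum_T|r_T|_{x_T,1}^2\lesssim\varkappa N^4G(r)$.
\end{lemma}
\begin{proof}
Join $T$ to a facet in $\GD$ by a chain of distinct elements. Then $r_T$ is a
sum of at most $N$ jumps, each located within distance $N$ of $x_T$. By
\eqref{eq:shift}, \eqref{eq:facet} and the Cauchy--Schwarz inequality,
$|r_T|^2_{x_T,1}\lesssim\varkappa N^3G(r)$. Now sum over $T$.
\end{proof}

Let $\mathcal Ir\in\bar V_h$ take at each vertex $z\notin\overline{\GD}$ the mean
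of the values $r_T(z)$, $T\ni z$. The next estimate is the piecewise rigid case
of the interpolation bounds in \cite[Section~3]{KLS}.

\begin{lemma}\label{lem:interp}
If $\nu\equiv1$, then
$\|\eps(\mathcal Ir)\|^2+\sum_T\|\mathcal Ir-r_T\|_T^2\lesssim G(r)$.
\end{lemma}
\begin{proof}
Let $z$ be a vertex of $T$. Following chains of elements around $z$, we bound
$|(\mathcal Ir-r_T)(z)|^2$ by the terms of \eqref{eq:G} that belong to interior
facets and Dirichlet facets containing $z$. Each term is used a bounded number
of times. An inverse estimate and $\eps(r_T)=0$ bound $\eps(\mathcal Ir)$.
\end{proof}

\section{Preconditioning framework}\label{sec:framework}

\subsection{Auxiliary spaces and Chebyshev iteration}
We use the auxiliary space lemma \cite{Xu} in the following form.

\begin{lemma}\label{lem:asp}
Let $M,M_1,M_2$ be positive definite forms on spaces $H,H_1,H_2$, and let
$E_i:H_i\to H$ be linear with $M(E_iv_i)\lesssim M_i(v_i)$. Suppose that every
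$v\in H$ can be written as $E_1v_1+E_2v_2$ with
$M_1(v_1)+M_2(v_2)\lesssim M(v)$. If $Z_i\sim M_i^{-1}$, then
$E_1Z_1E_1^T+E_2Z_2E_2^T\sim M^{-1}$.
\end{lemma}

Let $M$ and $Z$ be symmetric positive definite, let the spectrum of $ZM$ lie in
$[a,b]$, and let $0<\theta\le1/2$. Then $O(\sqrt{b/a}\,\log(1/\theta))$ steps of
the preconditioned Chebyshev iteration, started at zero, define a symmetric
linear operator $Z'$ with
\begin{equation}\label{eq:cheb}
(1-\theta)M^{-1}\le Z'\le(1+\theta)M^{-1}.
\end{equation}
Each step applies $M$ and $Z$ once.

\subsection{Block diagonally dominant matrices}
A symmetric matrix $M$ with blocks of fixed size is called $\alpha$-bDD if
\[
M_{ii}\ge(1+\alpha)\sum_{j\ne i}\|M_{ij}\|_2\,I\qquad\text{for all }i,
\]
and bDD if this holds with $\alpha=0$. Principal submatrices of bDD matrices are
bDD. So is the sum of $L\otimes I$, for a weighted graph Laplacian $L$, and a
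positive semidefinite block diagonal matrix. The following results are due to
Kyng, Lee, Peng, Sachdeva and Spielman \cite{KLPSS}. Part (a) is their solver,
and (b)--(d) are the steps from which it is built. Part (d) is the sampling
method of \cite{SS}, run with the solver (a).

\begin{lemma}\label{lem:klpss}
Let $M$ be positive definite and bDD, with $n$ block rows and $s\le N^{O(1)}$
nonzero blocks, and let $0<\eta<1/10$. With high probability, one can compute
\begin{enumerate}
\item[(a)] a symmetric linear operator $Z\sim M^{-1}$, with set-up and
application cost $\Ot(s)$;
\item[(b)] a set $X$ of at least $n/40$ indices such that $M_{XX}$ is $4$-bDD,
at cost $\Ot(s)$;
\item[(c)] for any $X$ such that $M_{XX}$ is $4$-bDD, a bDD matrix that
approximates $\Sc(M,X^c)$ within factors $e^{\pm\eta}$, with cost and number of
nonzero blocks $s\,\eta^{-O(\log\log(1/\eta))}$;
\item[(d)] a bDD matrix with $\Ot(n\eta^{-2})$ nonzero blocks that approximates
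$M$ within factors $e^{\pm\eta}$, at cost $\Ot(s\eta^{-2})$.
\end{enumerate}
\end{lemma}

Sample sizes are chosen proportional to $\log N$ even when $n$ is small, so that
the failure probabilities refer to $N$. The matrices in \cite{KLPSS} are
Hermitian, and taking real parts preserves all stated properties. For graph
Laplacians, a result like the next one is in \cite{DKPRS}.

\begin{corollary}\label{cor:schur}
Let $M$ be positive definite and bDD with $O(N)$ nonzero blocks, and let $C$ be
any set of indices. With high probability and at cost $\Ot(N\sub)$, one can
compute a bDD matrix $\tilde S\sim\Sc(M,C)$ with $\Ot(|C|)$ nonzero blocks.
\end{corollary}
\begin{proof}
Apply (b) to the principal submatrix of the remaining indices outside $C$.
Eliminate the resulting set by (c), and sparsify by (d). After $O(\log N)$ such
rounds only $C$ remains, and we apply (d) once more. With $\eta\sim1/\log N$ the
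errors multiply to a constant, by the monotonicity and transitivity of Schur
complements. The cost is $\Ot(N)\exp(O((\log\log N)^2))$.
\end{proof}

\section{Preconditioners for frames}\label{sec:frames}

A \emph{frame} is a connected graph $(V,\edges)$ with $|V|\le N$ and
$|\edges|\le2N$, together with points $x_i\in\rr^d$, edge weights $w_{ij}$ and
quadratic forms $b_i$ on $R$, such that
\begin{equation}\label{eq:frame}
|x_i-x_j|\le1\ \text{ and }\ K^{-1}\le w_{ij}\le1\ \text{ for }ij\in\edges,
\qquad K^{-1}|r|_{x_i,1}^2\le b_i(r)\le|r|_{x_i,1}^2 .
\end{equation}
We set $w_{ij}=0$ for $ij\notin\edges$, and $x_{ij}:=(x_i+x_j)/2$. For
$\lambda\ge1$ and $r\in R^V$ let
\[
G_\lambda(r):=\sum_{ij\in\edges}w_{ij}|r_i-r_j|^2_{x_{ij},\lambda}+\sum_{i\in V}b_i(r_i).
\]
We want to precondition $G_1$. By definition,
\begin{equation}\label{eq:stiffen}
G_\lambda\le G_{m\lambda}\le m^2G_\lambda\qquad\text{for }m\ge1 .
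\end{equation}
In the coordinates $(r_i(x_i),\nabla r_i)$, the condition number of $G_\lambda$
is $O(\lambda^2NK)$.

\subsection{Screening sets}
Let $\ell\ge1$. We call $C\subset V$ \emph{$\ell$-screening}, with coordinates
$y_i\in\rr^d$, if $|y_i-x_i|\le\ell$ for all $i$ and
\begin{equation}\label{eq:screen}
\sum_{i\in V}\mu_i|f_i|^2\le\ell^2\sum_{ij\in\edges}w_{ij}|f_i-f_j|^2
\quad\text{whenever }f|_C=0,\qquad \mu_i:=\sum_jw_{ij}|y_i-y_j|^2 .
\end{equation}
If this holds for scalar $f$, it holds for $f$ with values in any Euclidean
space. Note that $|y_i-y_j|\le3\ell$ on edges. The empty set is $\ell$-screening
for $\ell\ge N$, with $y_i=x_{i_0}$ for a fixed vertex $i_0$.

We obtain small screening sets from random terminals, as in \cite{DGGP}, and
harmonic coordinates, as in \cite{OZ}. The argument works for all weights,
because a walk has to visit many vertices in order to travel far.

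\begin{lemma}\label{lem:screen}
Let $s\ge1$ be an integer and $c>3$. Let $C$ contain $i_0$, and every other
vertex independently with probability $\min(1,c\log N/s)$. With probability at
least $1-N^{3-c}$ the set $C$ is $3s$-screening. In that event, coordinates can
be computed with high probability at cost $\Ot(N)$.
\end{lemma}
\begin{proof}
If $c\log N\ge s$, then $C=V$ and we take $y=x$. Otherwise consider the random
walk from $i$ with transition probabilities proportional to $w_{ij}$,
independent of $C$. Let $\xi\in\rr^d$ be the position of the first vertex of $C$
that it visits. If $|\xi-x_i|>s$, the first $s$ distinct vertices of the walk
all lie outside $C$. This has probability at most
$(1-c\log N/s)^s\le N^{-c}$. By Markov's inequality and a union bound, with
probability at least $1-N^{3-c}$ the set $C$ is such that
$\Pr_i(|\xi-x_i|>s)\le N^{-2}$ for all $i$.

Fix such a set. All distances are at most $N$, so
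$\mathbb E_i|\xi-x_i|^2\le s^2+1\le2s^2$. Define
\[
y_i:=\mathbb E_i\,\xi,\qquad \phi_i:=\mathbb E_i|\xi|^2-|y_i|^2 .
\]
Then $|y_i-x_i|\le\sqrt2s$ and $0\le\phi_i\le2s^2$. Both $y_i$ and
$\mathbb E_i|\xi|^2$ are harmonic outside $C$. Hence, for $i\notin C$,
\[
\sum_jw_{ij}(\phi_i-\phi_j)=\sum_jw_{ij}\big(|y_j|^2-|y_i|^2\big)=\mu_i .
\]
Let $\psi=\phi+t$ with $t>0$. For scalar $f$ vanishing on $C$, summation by
parts gives
\[
\sum_i\frac{\mu_if_i^2}{\psi_i}
=\sum_{ij\in\edges}w_{ij}\Big(f_i^2+f_j^2-\frac{\psi_j}{\psi_i}f_i^2-\frac{\psi_i}{\psi_j}f_j^2\Big)
\le\sum_{ij\in\edges}w_{ij}(f_i-f_j)^2=:D(f).
\]
Letting $t\to0$ yields $\sum_i\mu_if_i^2\le2s^2D(f)$.

The function $y$ solves a Dirichlet problem for the graph Laplacian, whose
condition number is $K^{O(1)}$. By Lemma~\ref{lem:klpss}(a) and \eqref{eq:cheb}
we compute it with maximal error $\theta=K^{-2}/4$ at cost $\Ot(N)$. For the
computed coordinates, $\mu_i$ is replaced by at most
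$2\mu_i+8\theta^2\sum_jw_{ij}$. Since $\sum_{i,j}w_{ij}\le4N$ and
$f_i^2\le NK\,D(f)$, inequality \eqref{eq:screen} holds with the constant
$4s^2+2\le(3s)^2$. The displacement is at most $\sqrt2s+\theta\le3s$.
\end{proof}

\subsection{Reduction to block diagonally dominant matrices}
We first treat the unknowns outside a screening set.

\begin{lemma}\label{lem:gauge}
Let $C$ be $\ell$-screening with coordinates $y$, and let $\lambda\ge\ell$. Write
$u_i:=r_i(y_i)$ and $\omega_i:=\nabla r_i$. For all $r$ that vanish on $C$,
\[
G_\lambda(r)\sim H_\lambda(r):=\sum_{ij\in\edges}w_{ij}
\big(|u_i-u_j|^2+\lambda^2|\omega_i-\omega_j|^2\big)+\sum_ib_i(r_i).
\]
In the variables $(u_i,\lambda\omega_i)$, $i\notin C$, the form $H_\lambda$ is
positive definite and bDD.
\end{lemma}
\begin{proof}
Since $|y_j-x_{ij}|\le2\lambda$, \eqref{eq:shift} lets us replace $x_{ij}$ by
$y_j$ in $G_\lambda$. Moreover
\[
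(r_i-r_j)(y_j)=u_i-u_j+\omega_i(y_j-y_i).
\]
By \eqref{eq:screen}, the contribution of the last term is at most
\[
\sum_i\mu_i|\omega_i|^2\le\lambda^2\sum_{ij\in\edges}w_{ij}|\omega_i-\omega_j|^2,
\]
and the right side is a part of both energies. This proves both inequalities.
Finally, $H_\lambda$ is a graph Laplacian in each component plus positive
definite diagonal blocks.
\end{proof}

For the unknowns in $C$ we show that the Schur complement is equivalent to a sum
of Schur complements of bDD matrices, each in its own coordinates. For
$z\in\lambda\mathbb Z^d$ let $V_z:=\{i:|y_i-z|\le3\lambda\}$ and
\[
G^z(r):=\sum_{ij\in\edges,\ i,j\in V_z}w_{ij}|r_i-r_j|_{z,\lambda}^2+\sum_{i\in V_z}b_i(r_i),
\qquad r\in R^{V_z}.
\]
All edges in $G^z$ use the same norm, so $G^z$ is positive definite and bDD in
the variables $(r_i(z),\lambda\nabla r_i)$. Each vertex lies in a bounded number
of the sets $V_z$. Put $\Lambda:=50\lceil\log_2K\rceil$.

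\begin{lemma}\label{lem:loc}
Let $C$ be $\ell$-screening with $\ell\le3K$, and let $\lambda\ge\Lambda\ell$.
Then
\[
\Sc(G_\lambda,C)(g)\sim\sum_z\Sc(G^z,C\cap V_z)(g|_{C\cap V_z})\qquad\text{for all }g\in R^C .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:shift} and bounded overlap,
$\sum_zG^z(r|_{V_z})\lesssim G_\lambda(r)$ for every extension $r$ of $g$. This
proves ``$\gtrsim$''.

For the converse let $r^z\in R^{V_z}$ be the local minimizers and
$e_z:=G^z(r^z)$. Let $\chi_z$ be the multilinear hat functions of the lattice
$\lambda\mathbb Z^d$, and set
\[
r_i:=\sum_z\chi_z(y_i)\,r_i^z .
\]
This extends $g$, and $\sum_ib_i(r_i)\le\sum_ze_z$ by convexity. If $\chi_z$ does
not vanish at both ends of an edge, then both ends lie within distance
$\sqrt3\lambda+3\ell\le2\lambda$ of $z$. Since the $\chi_z$ sum to one,
\[
r_i-r_j=\sum_z\chi_z(y_j)(r_i^z-r_j^z)
+\sum_{z,z'}\big(\chi_z(y_i)-\chi_z(y_j)\big)\chi_{z'}(y_i)\,(r_i^z-r_i^{z'}).
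\]
With $U_{zz'}:=\bar B(z,2\lambda)\cap\bar B(z',2\lambda)$, it follows from
\eqref{eq:shift} and $|\nabla\chi_z|\lesssim\lambda^{-1}$ that
\begin{equation}\label{eq:glue}
G_\lambda(r)\lesssim\sum_ze_z+\lambda^{-2}\sum_{z,z'}\ \sum_{y_i\in U_{zz'}}
\mu_i|r_i^z-r_i^{z'}|_{z,\lambda}^2 .
\end{equation}

We bound the last term by an iterated cut-off argument of the kind used in
\cite{MP}. Fix $z,z'$ with $U:=U_{zz'}\ne\emptyset$. The function
$f:=r^z-r^{z'}$ is defined at all $i$ with $\dist(y_i,U)\le\lambda$, and it
vanishes at those which lie in $C$. Let $D$ be the sum of
$w_{ij}|f_i-f_j|^2_{z,\lambda}$ over the edges between these vertices, so that
$D\lesssim e_z+e_{z'}$. For $0\le t\le\lambda$ put
\[
a(t):=\sum_{\dist(y_i,U)\le t}\mu_i|f_i|_{z,\lambda}^2 .
\]
If $t+5\ell\le\lambda$, apply \eqref{eq:screen} to $\zeta f$, extended by zero,
where
\[
\zeta_i:=\min\big\{1,\ (t+2\ell-\dist(y_i,U))_+/(2\ell)\big\}.
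\]
Only edges with both ends within distance $t+5\ell$ of $U$ contribute. On these,
\[
|\zeta_if_i-\zeta_jf_j|^2_{z,\lambda}\le2|f_i-f_j|^2_{z,\lambda}
+\frac{|y_i-y_j|^2}{2\ell^2}|f_i|^2_{z,\lambda}.
\]
Therefore $a(t)\le2\ell^2D+\frac12a(t+5\ell)$. Iterating $\Lambda/5$ times gives
\[
a(0)\le4\ell^2D+K^{-10}a(\lambda).
\]
We have $\mu_i\le9\ell^2N\lesssim K^3$. By \eqref{eq:shift} and \eqref{eq:frame},
we also have
$|f_i|^2_{z,\lambda}\lesssim\lambda^2K\,(b_i(r_i^z)+b_i(r_i^{z'}))$. Thus
$a(\lambda)\lesssim\lambda^2K^4(e_z+e_{z'})$, and so
$\lambda^{-2}a(0)\lesssim e_z+e_{z'}$. For each $z$ only a bounded number of $z'$
occur in \eqref{eq:glue}, whence $G_\lambda(r)\lesssim\sum_ze_z$.
\end{proof}

\begin{corollary}\label{cor:sparse}
Under the assumptions of Lemma~\ref{lem:loc}, and given the coordinates $y$, a
matrix $\tilde S\sim\Sc(G_\lambda,C)$ with $\Ot(|C|)$ nonzero blocks can be
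computed with high probability at cost $\Ot(N\sub)$.
\end{corollary}
\begin{proof}
The direct sum of the $G^z$ is bDD with $O(N)$ nonzero blocks. Apply
Corollary~\ref{cor:schur} to it, with the disjoint union of the sets
$C\cap V_z$. Compose the resulting form with the sparse map that sends $g$ to its
local coordinates, and use Lemma~\ref{lem:loc}.
\end{proof}

\subsection{The multilevel method}

\begin{theorem}\label{thm:frame}
For every frame, a symmetric linear operator $Z\sim G_1^{-1}$ can be constructed
with high probability. Its set-up and each application cost $\Ot(N\sub)$.
\end{theorem}
\begin{proof}
\emph{The levels.} Let $m:=2^{\lceil\sqrt{\log_2N}\rceil}$ and let $J$ be the
least integer with $m^J\ge N$, so that $J\le\lceil\sqrt{\log_2N}\rceil$. Put
$\ell_j:=3m^j$ and $\lambda_j:=\Lambda\ell_j$. For $j<J$ choose $C_j$ by
Lemma~\ref{lem:screen} with $s=m^j$, using the same uniform random number for a
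given vertex on all levels. This gives
\[
V=C_0\supset C_1\supset\dots\supset C_{J-1}\supset C_J:=\emptyset .
\]
With high probability every $C_j$ is $\ell_j$-screening and, by Chernoff's bound,
$|C_j|\lesssim Nm^{-j}\log N$. For $j<J$ define two forms on $R^{C_j}$,
\[
S_j:=\Sc(G_{\lambda_j},C_j),\qquad S_j':=\Sc(G_{\lambda_{j+1}},C_j).
\]
With $S_J$ the form on the zero space, \eqref{eq:stiffen} and transitivity give
\begin{equation}\label{eq:levels}
S_j\le S_j'\le m^2S_j,\qquad \Sc(S_j',C_{j+1})=S_{j+1}.
\end{equation}
Corollary~\ref{cor:sparse} provides $\tilde S_j\sim S_j$ and
$\tilde S_j'\sim S_j'$ with $\Ot(|C_j|)$ nonzero blocks. Each of them is computed
from the original frame, so the constants do not accumulate over the levels.

By downward induction we construct symmetric operators $Z_j$ with
\begin{equation}\label{eq:induct}
\tfrac12\tilde S_j^{-1}\le Z_j\le\tfrac32\tilde S_j^{-1}.
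\end{equation}
On level $J$ there are no unknowns. Assume that $Z_{j+1}$ is given. Write
$M:=\tilde S_j'$, and use the subscripts $f$ and $c$ for the index sets
$C_j\setminus C_{j+1}$ and $C_{j+1}$.

\emph{The block $M_{ff}$.} Every extension of a vector supported on
$C_j\setminus C_{j+1}$ vanishes on $C_{j+1}$. Lemma~\ref{lem:gauge}, applied to
$C_{j+1}$, therefore shows that
\[
M_{ff}\sim\Sc(H_{\lambda_{j+1}},C_j\setminus C_{j+1}).
\]
Corollary~\ref{cor:schur} and Lemma~\ref{lem:klpss}(a) give an operator
equivalent to $M_{ff}^{-1}$ that is applied at cost $\Ot(|C_j|)$. The condition
number $\kappa(M)$ is $K^{O(1)}$. Hence $O(\log K)$ Chebyshev steps give an
operator $Y$ that satisfies \eqref{eq:cheb} for $M_{ff}$ with
$\theta\le\frac12\kappa(M)^{-1/2}$.

\emph{The two-level operator.} Let $Pg:=(-YM_{fc}g,\,g)$ and
$M_c:=\Sc(M,C_{j+1})$. The extension of $g$ with minimal energy has the
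$f$-component $-M_{ff}^{-1}M_{fc}g$, whose $M_{ff}$-energy is at most
$M_{cc}(g)\le\kappa(M)M_c(g)$. By orthogonality,
\[
M(Pg)\le M_c(g)+\theta^2\kappa(M)M_c(g)\le2M_c(g).
\]
Any $r\in R^{C_j}$ splits as $(r-Pr_c)+Pr_c$. The first part vanishes on
$C_{j+1}$, and $M(r-Pr_c)+M_c(r_c)\lesssim M(r)$. By \eqref{eq:levels} and
\eqref{eq:induct} we have $Z_{j+1}\sim M_c^{-1}$. Lemma~\ref{lem:asp} now gives
\[
Z_j':=\begin{pmatrix}Y&0\\0&0\end{pmatrix}+PZ_{j+1}P^T\sim M^{-1}.
\]
By \eqref{eq:levels}, the spectrum of $Z_j'\tilde S_j$ lies in
$[c_1m^{-2},c_2]$, with constants independent of $j$. So there is a constant
$c_0\ge1$ such that $c_0m$ Chebyshev steps define an operator $Z_j$ satisfying
\eqref{eq:induct}.

\emph{The cost.} Each step applies $Z_{j+1}$ once. The cost $t_j$ of applying
$Z_j$ thus satisfies $t_J=0$ and
$t_j\le c_0m\,\big(t_{j+1}+\Ot(Nm^{-j})\big)$. Hence
\[
t_0\le\sum_{j<J}(c_0m)^{j+1}\,\Ot(Nm^{-j})=\Ot\big(Jc_0^JmN\big)=\Ot\big(N\sub\big).
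\]
Finally, $S_0=G_{\lambda_0}$ lies between $G_1$ and $9\Lambda^2G_1$, so
$O(\Lambda)$ Chebyshev steps with $Z_0$ give $Z$. The set-up consists of $O(J)$
calls to Lemmas~\ref{lem:klpss}(a) and~\ref{lem:screen} and
Corollaries~\ref{cor:schur} and~\ref{cor:sparse}.
\end{proof}

\section{Preconditioners for $A$}\label{sec:A}

For a facet $F$ let $T(F)$ be an adjacent element of largest viscosity. Define
$E:R^{\mesh}\to V_h\times\hat V_h$ by giving $Er$ the interior moments
$\iota_T(r_T)$ and the facet functions
\[
g_F=r_{T(F)}\ \text{ on interior facets},\qquad
g_F=(I-\Theta_F)r_{T(F)}\ \text{ on boundary facets}.
\]
Let $D$ be the diagonal matrix with entry $\nu_T$ for the interior degrees of
freedom of $T$, and $\nu_{T(F)}$ for those of $F$.

\begin{theorem}\label{thm:A}
Let $d\in\{2,3\}$ and $k\ge2$. Let $\mesh$ be quasi-uniform and shape regular,
let $\GD$ have positive measure, and let the viscosity be constant on elements
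with contrast at most $\varkappa$. With high probability one can construct a
symmetric linear operator $Z\sim G^{-1}$ such that
\[
\hat A^{-1}:=D^{-1}+EZE^T\qquad\text{satisfies}\qquad \hat A\sim A .
\]
The set-up and each application of $\hat A^{-1}$ cost
\[
N\exp\big(O(\sqrt{\log N})\big)\,(1+\log\varkappa)^{O(1)} .
\]
No constant depends on $\Omega$, on the partition of its boundary, or on the
distribution of the viscosity.
\end{theorem}
\begin{proof}
Take the elements as vertices, with their barycenters as points, and the
interior facets as edges, with weights $\min(\nu_T,\nu_{T'})$. Let $b_T(r)$ be a
small fixed multiple of
\[
(\varkappa N^4)^{-1}|r|_{x_T,1}^2+\sum_{F\subset\partial T\cap\partial\Omega}\nu_T\|\Theta_Fr\|_F^2 .
\]
This is a frame with $K\sim\varkappa N^4$. By \eqref{eq:facet} and
Lemma~\ref{lem:crude} we have $G\sim G_1$, so Theorem~\ref{thm:frame} supplies
$Z$. It remains to verify the assumptions of Lemma~\ref{lem:asp} for the forms
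$D$ and $G$.

Choosing the rigid motion $0$ in \eqref{eq:local} shows $A\lesssim D$. To bound
$\nu_TA_T(Er)$, choose $r_T$ in \eqref{eq:local}. A boundary facet contributes
$\nu_T\|\Theta_Fr_T\|_F^2$. An interior facet $F=T\cap T'$ contributes only if
$T(F)=T'$, and then $\nu_T=\min(\nu_T,\nu_{T'})$. Hence $A(Er)\lesssim G(r)$.

Given $v$, let $r_T$ be the minimizers in \eqref{eq:local}. On interior facets
$r_T-r_{T'}=(r_T-g_F)+(g_F-r_{T'})$, and on boundary facets
$\Theta_Fr_T=\Theta_F(r_T-g_F)$. Therefore $G(r)\lesssim A(v)$. The remainder
$v-Er$ has the interior moments $\iota_T(u-r_T)$. Its facet functions are
$g_F-r_{T(F)}$, multiplied by $I-\Theta_F$ on the boundary. By \eqref{eq:local},
$D(v-Er)\lesssim A(v)$.
\end{proof}

\subsection{The conforming problem}
On $\bar V_h$ let $\bar A(u):=\|\eps(u)\|^2+\|u_t\|_{\GT}^2$. Up to constants
depending on $k$, this is the auxiliary form for which \cite{KLS} assumes a
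solver.

\begin{corollary}\label{cor:conf}
On the meshes of Theorem~\ref{thm:A}, an operator equivalent to $\bar A^{-1}$ can
be constructed with high probability. Its set-up and each application cost
$N\sub$.
\end{corollary}
\begin{proof}
Take $\nu\equiv1$. We apply Lemma~\ref{lem:asp} with the $L^2$ norm on
$\bar V_h$, which is equivalent to the Euclidean norm of the nodal values, and
with $G$ and $\mathcal I$. An inverse estimate gives $\bar A(u)\lesssim\|u\|^2$,
and Lemma~\ref{lem:interp} gives $\bar A(\mathcal Ir)\lesssim G(r)$. For
$u\in\bar V_h$ choose $r_T$ with $\|u-r_T\|_T\lesssim\|\eps(u)\|_T$. Since $u$ is
continuous and vanishes on $\GD$, we get $G(r)\lesssim\bar A(u)$.
Lemma~\ref{lem:interp} then gives $\|u-\mathcal Ir\|^2\lesssim\bar A(u)$.
\end{proof}

\begin{remark}
With $\GT=\emptyset$, Corollary~\ref{cor:conf} covers every elastic energy that
is equivalent to $\|\eps(u)\|^2$. This includes the truss formed by the mesh
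edges when the bars have comparable stiffness. For a body without support,
$\GN=\partial\Omega$, fix an element $T_0$ and let $\Pi^R$ be the $L^2(T_0)$
projection onto $R$. Add $\|\Pi^Ru\|^2_{T_0}$ to $\bar A$ and
$\|r_{T_0}\|_{T_0}^2$ to $G$. The proofs are unchanged, with the chains in
Lemma~\ref{lem:crude} ending at $T_0$. If the load vanishes on $R$, testing with
rigid motions shows that the solution has $\Pi^Ru=0$, so it solves the singular
system.
\end{remark}

\section{The saddle point system}\label{sec:saddle}

In this section $\nu\equiv1$, and both $\GD$ and $\GO$ have positive measure.

\subsection{Pressure Schur preconditioner}
We compare the Schur complement $S_p:=BA^{-1}B^T$ with
\[
L(p):=\|p-\Pi^0p\|^2+\sum_{F\not\subset\GD}\|\jump{\Pi^0p}\|_F^2 .
\]
This is the direct sum of a mass matrix and a grounded graph Laplacian, so
Lemma~\ref{lem:klpss}(a) applies to it. There holds
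\begin{equation}\label{eq:L}
L(p)\sim\sup_{w\in V_h}\frac{(\dv w,p)^2}{\|w\|^2}.
\end{equation}
Indeed, the supremum is bounded above by integration by parts and inverse
estimates. For the lower bound, test first with a sum of element bubbles whose
divergence is $p-\Pi^0p$. Then test with the lowest order Raviart--Thomas field
whose normal components are $\jump{\Pi^0p}$ on the facets outside $\GD$. Since
$d^{-1}\|\dv u\|^2\le A(u,\hat u)$ and $A(u,0)\lesssim\|u\|^2$, we obtain
\begin{equation}\label{eq:chain}
N^{-2}\|p\|^2\lesssim L(p)\lesssim S_p(p)\lesssim\|p\|^2 ,
\end{equation}
where the first inequality follows from chains of elements that end at $\GO$.

We show that in three dimensions $L^{-1}S_p$ has few large eigenvalues. Let
\[
\rho(x):=(1+\dist(x,\partial\Omega))^2,\qquad
\delta(x):=\inf_\gamma\int_\gamma\frac{ds}{\rho},
\]
where $\gamma$ runs over the paths in $\Omega$ from $x$ to $\GO$. Then
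$|\nabla\delta|\le1/\rho$, and $\delta$ vanishes on $\GO$.

\begin{lemma}\label{lem:weights}
Let $d=3$. There is $C_H\sim1$ such that
\begin{align}
\|w/\rho\|&\le C_H\|\nabla w\|&&\text{for all }w\in H_0^1(\Omega),\label{eq:hardy}\\
|p(x)|^2&\lesssim(1+\delta(x))\,L(p)&&\text{for all }p\in Q_h\text{ and almost all }x\in\Omega.\label{eq:resist}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{lemma}\label{lem:trace}
For $d=3$ there holds $\tr(L^{-1}S_p)\lesssim N\log N$.
\end{lemma}
\begin{proof}
Let $v=(u,\hat u)$ satisfy $A(v)=1$. Let $r_T$ be the minimizers in
\eqref{eq:local}, so that $G(r)\lesssim1$, and put $\bar u:=\mathcal Ir$. By
Lemmas~\ref{lem:crude} and~\ref{lem:interp},
\[
\|u-\bar u\|+\|\eps(\bar u)\|+N^{-2}\|\bar u\|\lesssim1 .
\]
Let $\alpha:=1/(2C_H)$ and $\psi:=\min\{1,N^{-2}(e^{\alpha\delta}-1)\}$. Then
$|\nabla\psi|\le\alpha(\psi+N^{-2})/\rho$, and on $U:=\{\psi<1\}$ we have
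$\delta\lesssim\log N$. The field $\psi\bar u$ vanishes on all of
$\partial\Omega$, so Korn's inequality holds for it with the constant $2$.
Together with \eqref{eq:hardy}, this gives
\[
\tfrac1{\sqrt2}\|\nabla(\psi\bar u)\|\le\|\eps(\psi\bar u)\|
\le\|\eps(\bar u)\|+\tfrac12\|\nabla(\psi\bar u)\|+\alpha N^{-2}\|\bar u\|.
\]
Hence $\|\nabla(\psi\bar u)\|\lesssim1$, and also
$\|\dv((1-\psi)\bar u)\|\lesssim1$. The latter divergence vanishes almost
everywhere outside $U$. Split $u=(u-\bar u)+\psi\bar u+(1-\psi)\bar u$, and use
\eqref{eq:L} for the first part. Taking the supremum over $v$ yields
\[
S_p(p)\lesssim L(p)+S^0(p)+\|p\|_U^2,\qquad
S^0(p):=\sup_{w\in H_0^1(\Omega,\rr^3)}\frac{(\dv w,p)^2}{\|\nabla w\|^2}.
\]

We sum this over an $L$-orthonormal basis $(p_a)$ of $Q_h$. The first term gives
$\dim Q_h\lesssim N$. For the third, \eqref{eq:resist} gives
\[
\sum_a\|p_a\|_U^2=\int_U\sup_p\frac{p(x)^2}{L(p)}\,dx\lesssim N\log N .
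\]
For the second, let $(w_b)$ be an orthonormal basis of $H_0^1(\Omega,\rr^3)$ in
the norm $\|\nabla\cdot\|$, and let $\sigma$ run over the $O(N)$ BDM degrees of
freedom. The commuting BDM interpolant and \eqref{eq:L} show that
$\sum_a(\dv w,p_a)^2\lesssim\sum_\sigma\sigma(w)^2$. By the Sobolev inequality in
$\rr^3$, a degree of freedom on $T$ satisfies
\[
|\sigma(w)|\lesssim\|w\|_{L^6(T)}+\|\nabla w\|_T\lesssim\|\nabla w\|.
\]
Therefore
\[
\sum_aS^0(p_a)=\sum_{a,b}(\dv w_b,p_a)^2\lesssim\sum_\sigma\sum_b\sigma(w_b)^2\lesssim N .
\qedhere
\]
\end{proof}

\subsection{Total cost}

\begin{theorem}\label{thm:stokes}
In the setting of Theorem~\ref{thm:A}, let the viscosity be constant, let $\GO$
have positive measure, and let $0<\theta\le1/2$. With high probability,
\eqref{eq:saddle} can be solved with relative error $\theta$ in the norm
$(A(v)+S_p(p))^{1/2}$ at the following cost.
\begin{enumerate}
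\item[(a)] If $d=3$, the cost is $N^{4/3}\sub\log^2(1/\theta)$.
\item[(b)] Let $d\in\{2,3\}$. Suppose that $\Omega\subset\Omega_0$ and
$\GD\cup\GT\subset\partial\Omega_0$ for a bounded Lipschitz domain $\Omega_0$.
Let $\beta_0$ be the inf-sup constant of the divergence on
$H_0^1(\Omega_0,\rr^d)\times L_0^2(\Omega_0)$. Then the cost is
$\beta_0^{-1}N\sub\log^2(1/\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta'$ be a small fixed multiple of $\theta$. By Theorem~\ref{thm:A} there
is an operator $Z$ that satisfies \eqref{eq:cheb} for $A$ with tolerance
$\theta'$ and costs $N\sub\log(1/\theta)$. Relative to
$\operatorname{diag}(A,S_p)$, the eigenvalues of the matrix in \eqref{eq:saddle}
belong to $\{1,(1\pm\sqrt5)/2\}$, see \cite{MGW}. Replacing $A$ by $Z^{-1}$
therefore changes the solution by a relative error $O(\theta')$.

We solve $BZB^Tp=BZf$ by preconditioned conjugate gradients to relative accuracy
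$\theta'$, and set $v=Z(f-B^Tp)$. The error of $v$ in the norm of $Z^{-1}$ equals
that of $p$ in the norm of $BZB^T$. Since $BZB^T\sim S_p$, it remains to bound
the number of steps from the spectral estimates for $S_p$.

(a) Use a preconditioner equivalent to $L$. We argue as in \cite{SW}. By
\eqref{eq:chain} all eigenvalues are $\gtrsim1$. By Lemma~\ref{lem:trace}, all but
the $n$ largest are $\lesssim N\log N/n$. As error polynomial take the product of
the factors $1-t/t_i$, for the $n$ largest eigenvalues $t_i$, and a Chebyshev
polynomial for the rest of the spectrum. On that rest the factors are bounded by
one. Hence $n+O(\sqrt{N\log N/n}\,\log(1/\theta))$ steps suffice. Choose
$n=\lceil N^{1/3}\rceil$.

(b) Use the mass matrix as preconditioner. Extend a function $p\in Q_h$ with mean
zero by zero to $\Omega_0$. Choose $w\in H_0^1(\Omega_0,\rr^d)$ with $\dv w=p$ and
$\|\nabla w\|_{\Omega_0}\le\beta_0^{-1}\|p\|$. Let $u$ be the BDM interpolant of
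$w|_\Omega$, and let $\hat u:=\Pi^{k-1}w_t$. This pair satisfies the boundary
conditions, and $\dv u=p$. Taking the mean of $w$ on $T$ as the rigid motion in
\eqref{eq:local} gives $A(u,\hat u)\lesssim\beta_0^{-2}\|p\|^2$. Thus all
eigenvalues except possibly the smallest, $t_1$, lie in $[c_1\beta_0^2,c_2]$. By
\eqref{eq:chain}, $t_1\gtrsim N^{-2}$, so the factor $1-t/t_1$ is $O(N^2)$ on this
interval. Hence $O(\beta_0^{-1}\log(N/\theta))$ steps suffice.
\end{proof}

\section{Conclusions}

On quasi-uniform, shape regular meshes and at fixed degree, the MCS velocity
block and the conforming elasticity problem can be solved in almost linear time,
however large Korn's constant is. For constant viscosity this gives an almost
linear Stokes solver for arbitrary traction-free surfaces in a fixed container.
For completely general three-dimensional geometries we obtain the exponent $4/3$,
and we do not know whether it can be lowered to one.

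Quasi-uniformity enters through \eqref{eq:frame} and the definition of $G_1$,
which tie the rotational stiffness of each facet to one common length. A graded
mesh can resolve an almost perfect hinge with few elements, and such meshes are
not covered. The results are complexity bounds in exact arithmetic. We have not
analyzed rounding errors, optimized the constants, or implemented the method.

\appendix
\section{Weighted estimates}\label{app}

\begin{proof}[Proof of \eqref{eq:hardy}]
Extend $w$ by zero. For $t=1,2,4,\dots$ cover the layer
$\{t\le1+\dist(\cdot,\partial\Omega)<2t\}$ by those cubes $Q$ of a grid of width
$t$ that meet it. The concentric cube $7Q$ contains a unit ball that contains a
boundary facet. On this ball the $L^2$ norm of $w$ is bounded by that of
$\nabla w$, because $w$ vanishes on the facet. If $\bar w$ is the mean of $w$ on
$7Q$, the Sobolev--Poincar\'e inequality gives
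$\|w-\bar w\|_{L^6(7Q)}\lesssim\|\nabla w\|_{7Q}$. Comparing on the ball, we get
$|\bar w|\lesssim\|\nabla w\|_{7Q}$, and hence
$\|w\|_Q^2\lesssim t^3\|\nabla w\|_{7Q}^2$. Since $\rho^{-2}\le t^{-4}$ on the
layer, it contributes $O(t^{-1})\|\nabla w\|^2$ to $\|w/\rho\|^2$. Now sum over
$t$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:resist}]
Let $q$ be the continuous piecewise linear function obtained from $\Pi^0p$ by
averaging at the vertices, with the values on $\overline{\GO}$ set to zero. The
argument of Lemma~\ref{lem:interp} and inverse estimates give
$\|\nabla q\|^2+\|p-q\|_{L^\infty}^2\lesssim L(p)$. It thus suffices to show that
$q(x)^2\lesssim(1+\delta(x))\|\nabla q\|^2$.

Take a Whitney decomposition of $\Omega$ into closed dyadic cubes, each at a
distance from $\partial\Omega$ between one and four times its diameter. By a
\emph{cell} we mean a Whitney cube of side at least one, or an element that meets
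a smaller Whitney cube. The cells cover $\overline\Omega$. Let $t_W$ be the side
of the cell $W$ if it is a cube, and $t_W=1$ otherwise. Let $W^*$ be the set of
points of $\overline\Omega$ within distance $t_W/2$ of $W$. Then $\rho\sim t_W^2$
on $W^*$. Hence intersecting cells have comparable sizes, and the sets $W^*$ have
bounded overlap.

The means of $q$ over two intersecting cells satisfy
\begin{equation}\label{eq:means}
|q_W-q_{W'}|^2\lesssim t_W^{-1}\|\nabla q\|^2_{W^*\cup W'^*}.
\end{equation}
For two cubes this is the Poincar\'e inequality on the convex sets $W^*$ and
$W'^*$, which share a ball of comparable size. Otherwise both cells have size of
order one. Each is then covered by a bounded number of elements inside its
enlargement, and the oscillation of $q$ on an element $T$ is
$\lesssim\|\nabla q\|_T$.

We also have $|q(z)-q_W|\lesssim\|\nabla q\|$ for every $z\in W$. For elements
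this was just noted. For cubes, take a unit cube $Q\subset W$ containing $z$. The
oscillation of $q$ on $Q$ is bounded in the same way, and
$|q_Q-q_W|\le\|q-q_W\|_{L^6(W)}\lesssim\|\nabla q\|_W$.

Now let $\gamma$ be a path from $x$ to $\GO$. If it meets $W$ and is not
contained in $W^*$, then $\int_{\gamma\cap W^*}ds/\rho\gtrsim t_W^{-1}$. Only a
bounded number of the sets $W^*$ contain all of $\gamma$. Therefore
\[
\sum_{W\cap\gamma\ne\emptyset}t_W^{-1}\lesssim1+\int_\gamma\frac{ds}{\rho}.
\]
Among these cells choose a chain without repetitions from $x$ to the end point of
$\gamma$, where $q$ vanishes. Adding the differences of the means along the
chain, and using \eqref{eq:means}, the Cauchy--Schwarz inequality and bounded
overlap, we obtain
\[
q(x)^2\lesssim\Big(1+\int_\gamma\frac{ds}{\rho}\Big)\|\nabla q\|^2 .
\]
Taking the infimum over $\gamma$ completes the proof.
\end{proof}

\end{document}
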